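# On the Low-SNR Capacity of the Peak Limited and Band Limited Channel

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Additive White Gaussian Noise (AWGN) channel whose input is strictly band-limited and obeys a peak power limit at every instant. Its capacity is known to approach that of the average power limited channel as the Signal to Noise Ratio (SNR) ρ tends to zero. We ask how fast. Our main result is that for complex-valued (band pass) signals the capacity loss per Nyquist interval is $\rho^{4+o(1)}$ as ρ → 0. The loss is $O(\rho^{4-\varepsilon})$ for every ε > 0, and it is at least a constant times $\rho^4\log(1/\rho)\log\log(1/\rho)$. The proof constructs signals of nearly constant envelope whose spectrum is flat almost up to the band edges. For real-valued (low pass) signals the loss is much larger, namely $(\sqrt{\kappa/6}+o(1))\rho^{3/2}$. Here κ is defined by an extremal problem and satisfies 1 ≤ κ < 1.75.

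**Keywords:** peak power; capacity; band limited; low SNR; constant envelope; wideband slope

## 1 Introduction

We consider the Peak-Power Limited (PPL) channel, in which a band-limited signal of bounded instantaneous power is received in AWGN. It models a transmitter whose amplifier is linear up to saturation. Its capacity $C$ is unknown. It is usually compared with the capacity $C_a$ of the Average Power Limited (APL) channel through the power efficiency γ, defined by $C(\rho)=C_a(\gamma\rho)$.

Most of the known bounds are aimed at high SNR. Lower bounds were obtained from independent symbols in [2], [3] and [4]. Peleg and Shamai [1] estimated the volume of the set of permitted signals and found fairly similar efficiencies in the two cases, about 0.18 for low pass and 0.285 for band pass signals. Upper bounds come from two relaxations. One limits only the Nyquist rate samples [2], [3]. The other is the filtered two-level channel of [5], bounded in [6] through the spectra of two-level processes; see [7] for its present state.

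At low SNR, Shannon [2] showed that γ → 1 for a band starting at zero frequency, and [1] and [4] quote this limit. We know of no determination of the rate of convergence. The rate matters because the terms after the first govern the bandwidth needed near the minimal energy per bit [8].

In this work we show that the two cases of [1] behave very differently as ρ → 0. For band pass signals and every ε > 0,

$$c\,\rho^4\log\tfrac1\rho\,\log\log\tfrac1\rho\;\le\; C_a-C\;\le\; O(\rho^{4-\varepsilon}), \tag{1}$$

while for low pass signals

$$C_a-C=\big(\sqrt{\kappa/6}+o(1)\big)\rho^{3/2}. \tag{2}$$

So the band pass capacity agrees with $C_a$ through the third order, whereas the low pass wideband slope [8] is zero. Limiting only the samples costs $O(\rho^4)$ in both cases.

A real signal loses energy whenever it changes sign, while a complex signal can turn its phase slowly at almost no cost. This explains the direction of the difference, but it does not give (1). An unused strip of width δ at a band edge costs about $\rho^2\delta$, so the spectrum must be filled to within about $\rho^2$ of the edges. Tones that close to an edge last long enough to make the output far from Gaussian. We fill the edges instead by rare, weak pulses on all scales, embedded in a carrier without changing its envelope.

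Several ingredients are classical. These are the second-order expansion of mutual information [9], the role of matching Gaussian moments [10], and the shaping of a spectrum by slow frequency modulation [11]. The embedding uses the Möbius map of Schur's algorithm [12], and Appendix B follows the method of [13]. The converse in (2) shares with [6] the idea of exploiting the restricted correlation of two-level signals.

Notation: Logarithms are natural, $E$ is expectation and $D$ is relative entropy. The real part of the usual inner product is $\langle\cdot,\cdot\rangle$. A prime on a random signal inside an inner product denotes an independent copy. Matrices and tensors carry the Euclidean norm. We write $a\lesssim b$ for $a=O(b)$, and $c$ for a positive constant. Constants never depend on ρ, which is assumed small.

## 2 System model

Time is measured in Nyquist intervals and amplitude relative to its peak limit. Let $\mathcal B$ be the set of signals with spectrum in $|\omega|\le\pi$ and with $|x(t)|\le1$ for all real $t$. They are real in the low pass case and complex in the band pass case. By Bernstein's inequalities [14], they are entire functions with $|x(z)|\le e^{\pi|\operatorname{Im}z|}$ and $|dx/dt|\le\pi$. The output is

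$$y(t)=\sqrt\rho\,x(t)+w(t),$$

where $w$ is real or circular complex white Gaussian noise of unit spectral density. Thus $\rho=P/(BN_0)$, as in [1].

Let $c_N$ be the supremum of $I(x;y|_{[0,N]})$ over distributions on $\mathcal B$. It is subadditive, and the capacity is $C=\lim c_N/N$. The APL capacity $C_a$ is $\frac12\log(1+\rho)$ in the real case and $\log(1+\rho)$ in the complex case.

For odd $N$, let $\mathcal B_N$ be the set of $N$-periodic members of $\mathcal B$. These are the cyclic prefix signals of [1]. They are trigonometric polynomials with $N$ frequencies, and for them the channel is equivalent to $Y=\sqrt\rho X+W$ on the $N$ Nyquist rate samples.

## 3 Analysis

### 3.1 General analysis

**Lemma 1.**

*(a) Suppose two inputs of a white Gaussian channel have norms at most $A$ and are coupled at distance at most η, in units of the noise. Then their mutual informations differ by $O(A\eta)$.*

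*(b) $C$ is unchanged if $c_N$ is computed over $\mathcal B_N$, with $N$ odd.*

*(c) If a random $x\in\mathcal B$ has its spectrum in a fixed compact part of $(-\pi,\pi)$, then its samples satisfy $C\ge\limsup I(X;Y)/N$.*

**Proof.** (a) The likelihood ratio of the output to the noise is $f(y)=E\exp(\langle X,y\rangle-\|X\|^2/2)$, and $I=\frac12E\|X\|^2-E\log f(Y)$. Mark the second input by a tilde. A shift of norm η changes $\log\tilde f$ by at most $A\eta$, so

$$E\log f(Y)\ge E\log\tilde f(Y)\ge E\log\tilde f(\tilde Y)-A\eta .$$

The two inputs can be exchanged, and their energies differ by at most $2A\eta$.

(b), (c) Let $x$ have its spectrum in $|\omega|\le(1-\varepsilon)\pi$. Choose a Schwartz function $\phi\ge0$ with integral one and spectrum in $|\omega|\le\varepsilon\pi$, and put $\chi=1_{[0,N]}*\phi$. The convex combination $\sum_k\chi(t+kN)x(t+kN)$ lies in $\mathcal B_N$. On $[0,N]$ it differs from $x$ by at most $2(1-\chi)$. This function has bounded norm, and so do its samples. By (a) the information changes by $O(\sqrt N)$, which gives (c).

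For (b), apply this to $x((1-\varepsilon)t)$. On $[0,N]$ it conveys at least as much information as $x$ does on $[0,(1-\varepsilon)N]$. Then let ε → 0. ∎

### 3.2 Sampled discrete analysis

Let $X\in\mathbb C^n$ have entries of modulus at most one. Let $p$ be the density of $Y$ and $q$ that of $\mathcal{CN}(0,(1+\rho)I)$. Writing the entropy of $Y$ as $-E\log q-D(p\|q)$ gives

$$I(X;Y)=n\log(1+\rho)-\tfrac{\rho}{1+\rho}\big(n-E\|X\|^2\big)-D(p\|q). \tag{3}$$

By Jensen's inequality, $D(p\|q)\le\Psi:=\log\int p^2/q$. With $\lambda=\rho(1+\rho)/(1+2\rho)$, a Gaussian integral gives

$$e^\Psi=\Big(\tfrac{(1+\rho)^2}{1+2\rho}\Big)^nE\exp\Big(2\lambda\langle X,X'\rangle-\tfrac{\rho^2}{1+2\rho}\big(\|X\|^2+\|X'\|^2\big)\Big). \tag{4}$$

For entries of modulus one this becomes

$$\Psi=n\,c_0(\rho)+\log Ee^{2\lambda\langle X,X'\rangle},\qquad c_0(\rho)\le-\tfrac{\rho^2}{1+2\rho}. \tag{5}$$

Independent QPSK symbols give $\Psi/n=c_0+2\log\cosh\lambda\le\rho^4$. QPSK consists of two real binary channels, so the sampled model loses at most $\rho^4$ in both cases.

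### 3.3 Continuous low pass signals

The least energy lost in a change of sign is

$$\kappa=\inf\Big\{\int_{\mathbb R}(1-s^2)\,dt:\ s\in\mathcal B\text{ real},\ s(\pm\infty)=\pm1\Big\}. \tag{6}$$

Appendix A shows that $1\le\kappa<1.75$.

**Lemma 2.** *For $0<\varepsilon<1/2$ there is a constant $c_\varepsilon$ such that every real $x\in\mathcal B_N$ and every τ satisfy*

$$\int_0^N(x(t+\tau)-x(t))^2dt\le\Big(\frac{4|\tau|}{\kappa-\varepsilon}+c_\varepsilon\Big)\Delta,\qquad\Delta=\int_0^N(1-x^2)\,dt.$$

**Proof.** Let $U$ be the ℓ-neighbourhood of the zeros of $x$ on the circle of length $N$, where $\ell\ge1$. The interval of radius 1/4 about a zero contributes at least 1/6 to Δ. Hence $|U|\le12(\ell+1)\Delta$.

Call a component of $U$ a crossing if $x$ has opposite signs at its ends. We claim that for large ℓ every crossing contributes at least κ − ε to Δ. Otherwise take counterexamples with ℓ → ∞. In each of them the zeros lie within distance one of at most $6\kappa$ points. Along a subsequence they form groups of bounded diameter whose mutual distances tend to infinity, and the sign changes across one group.

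Move that group to the origin and take a locally uniform limit $s\in\mathcal B$. By Fatou's lemma, $\int(1-s^2)\le\kappa-\varepsilon$. Since $s$ has a bounded derivative, $s^2\to1$ at both ends, and the two signs are opposite. This contradicts (6).

Let σ be a ±1 function equal to $\operatorname{sgn}x$ outside $U$, with one jump in each crossing and no other jumps. It has at most $\Delta/(\kappa-\varepsilon)$ jumps, and $\int|x-\sigma|\le\Delta+2|U|$. The integral in the lemma is at most $2\int|\sigma(t+\tau)-\sigma(t)|\,dt+4\int|x-\sigma|$, and each jump contributes at most $4|\tau|$ to the first term. ∎

**Theorem 1.** *For low pass signals, $C=\rho/2-(\sqrt{\kappa/6}+o(1))\rho^{3/2}$ as ρ → 0.*

**Proof of the upper bound.** We work on $\mathcal B_N$. Put $m^2=3(\kappa-2\varepsilon)/(2\rho)$, and let Λ be convolution with $(1-|\tau|/m)_+$ on the trigonometric polynomials. Its eigenvalues lie in $[0,m]$. By Parseval's identity, $\limsup\operatorname{tr}\Lambda^2/N\le2m/3$.

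The mutual information is at most the largest divergence of a conditional output law from any fixed law. Taking the centred Gaussian law with inverse covariance $I-\rho\Lambda$ gives

$$2I(x;y)\le\tfrac12\rho^2(1+O(\rho m))\operatorname{tr}\Lambda^2+\sup_x\big(\rho\|x\|^2-\rho^2\langle x,\Lambda x\rangle\big).$$

Integrating Lemma 2 against the kernel of Λ gives

$$\langle x,\Lambda x\rangle\ge m(N-\Delta)-\Big(\frac{2m^2}{3(\kappa-\varepsilon)}+c_\varepsilon m\Big)\Delta .$$

Since $\|x\|^2=N-\Delta$, our choice of $m$ makes the coefficient of Δ in the supremum negative for small ρ. So the supremum is at most $N(\rho-\rho^2m)$, and $C\le\rho/2-(1+o(1))\rho^2m/3$. Let ε → 0.

**Proof of the lower bound.** Choose $s$ as in (6) with spectrum in $|\omega|\le(1-\varepsilon)\pi$. By dilation, $\kappa_1=\int(1-s^2)$ can be made arbitrarily close to κ. Fix an integer $Q$, put $m^2=3\kappa_1/(2\rho)$, and divide time into blocks of length $n=Qm$.

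For each block draw an independent binary wave σ. It has independent uniform signs on intervals of length $m$ and a uniform clock offset. For $u$ in the block, let $t_u$ be the nearest clock tick. If σ jumps at $t_u$, let $s_u(t)=\pm s(t-t_u)$, oriented like the jump. Otherwise let $s_u$ be the constant $\sigma(u)$. With φ as in Lemma 1, put

$$x(t)=\int\phi(t-u)s_u(t)\,du\in\mathcal B,\qquad x_0(t)=s_t(t).$$

We estimate $\iint\phi(t-u)|s_u(t)-s_t(t)|\,du\,dt$ over $t$ in one block. Points $u$ outside the block contribute at most $c_\phi=2\int|v|\phi(v)dv$. Inside the block, only pairs with different nearest ticks contribute, and they have total weight $O(Q)$. Those with $|t-u|>m/4$ have weight $o(1)$. For the others, $t$ lies between the two ticks and at least $m/4$ from both, so the difference is $o(1)$. Hence $\int|x-x_0|\le c_\phi+o(1)$ on each block.

A tick is a jump with probability 1/2, and σ has covariance $(1-|\tau|/m)_+$. Also $\int|x-\sigma|=O(1)$ on a block, since $Q$ is fixed. Therefore, on a block,

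$$E\|x\|^2\ge n-Q\kappa_1/2-2c_\phi-o(1),\qquad E\langle x,x'\rangle^2\le2nm/3+O(n).$$

By symmetry, the likelihood ratio on the block is $f=E_x\big[e^{-\rho\|x\|^2/2}\cosh(\sqrt\rho\langle x,y\rangle)\big]$. Under the noise law, $\|f-1\|_3=O(\rho n)$ and $\|f-1\|_2^2=E\cosh(\rho\langle x,x'\rangle)-1$. The inequality $f\log f\le(f-1)+\frac12(f-1)^2+|f-1|^3$ gives

$$I(x;y)\ge\tfrac\rho2E\|x\|^2-\tfrac{\rho^2}4E\langle x,x'\rangle^2-O(\rho^3n^3).$$

The block's own wave determines $x_0$, so $I(\sigma;y)\ge I(x;y)-\frac\rho2E\|x-x_0\|^2$. The waves are independent, so the sum of these informations over the blocks is a lower bound on the total. Thus

$$C\ge\frac\rho2-\frac{\rho\kappa_1}{4m}-\frac{\rho^2m}6-\frac{2c_\phi\rho}{Qm}-o(\rho^{3/2}).$$

The second and third terms together equal $-\sqrt{\kappa_1/6}\,\rho^{3/2}$. Let $Q\to\infty$ and then $\kappa_1\to\kappa$. ∎

## 4 Band pass signals

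### 4.1 Upper bound on capacity

A signal of nearly constant envelope has no zeros near the real axis. Locally it therefore resembles a tone, and a fourth-order statistic detects this.

**Lemma 3.** $C_a-C\ge c\rho^4\ell\log\ell$, *where* $\ell=\frac1{2\pi}\log\frac1\rho$.

**Proof.** Take a distribution on $\mathcal B_N$. By concavity, a uniform random time shift does not reduce the information, so we may assume that $x$ is stationary. By (3) we may also assume that $1-E|x(0)|^2\le\rho^2$.

The function $F(z)=1-x(z)\overline{x(\bar z)}$ is a trigonometric polynomial with frequencies in $[-2\pi,2\pi]$, and it is nonnegative on the real axis. Its mean modulus on the line at height $v$ is at most $e^{2\pi|v|}$ times that on the real axis. Thus $E|F(z)|\le\rho^2e^{2\pi|\operatorname{Im}z|}$. The mean value inequality on unit discs gives $E\sup_{|z|\le\ell}|F|=O(\rho\ell^2)$.

So, with probability $1-o(1)$, we have $|F|\le1/2$ on $|z|\le\ell$. On this disc $x=e^u$ with $u$ analytic, $\operatorname{Re}u\le\pi\ell$ and $\operatorname{Re}u(0)\ge-1$. The Borel–Carathéodory inequality gives $|u''|\lesssim1/\ell$ on $|z|\le\ell/2$.

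Consider integers $1\le a<b$ with $ab\le c\ell$, where $c$ is small. On the event above, the product $x(0)\overline{x(a)}\,\overline{x(b)}\,x(a+b)$ has modulus at least 1/4 and argument $O(ab/\ell)$. Its expected real part is therefore at least 1/10.

On $n=\lfloor\ell\rfloor$ samples define

$$\Phi=\sum_{1\le t\le n/2}\ \sum_{(a,b)}Y_t\bar Y_{t+a}\bar Y_{t+b}Y_{t+a+b}.$$

It has $H\asymp\ell^2\log\ell$ terms, which are centred and orthogonal under $q$, and $|E_p\Phi|\ge\rho^2H/10$. Gaussian polynomials of degree four satisfy $\|\Phi\|_4\le9\|\Phi\|_2$ [15], and $\int p^2/q=O(1)$ by (4). Hence both $E_q|\Phi|^2$ and $E_p|\Phi|^2$ are $O(H)$. By Cauchy–Schwarz,

$$|E_p\Phi-E_q\Phi|^2\le2\big(E_p|\Phi|^2+E_q|\Phi|^2\big)\int(\sqrt p-\sqrt q)^2\lesssim H\,D(p\|q).$$

So $n$ samples have divergence at least $c\rho^4H$. Divergence from a product law is superadditive, and (3) completes the proof. ∎

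### 4.2 The transmitted signal

Fix $0<\varepsilon<1/20$ and put

$$L=\lceil\rho^{-\varepsilon}\rceil,\quad d=1/L,\quad M=L^3,\quad T=L^{13},\quad K=\lceil400/\varepsilon\rceil,\quad d_j=2^{-j}d,\quad T_j=T/d_j.$$

Let $J$ be the largest integer with $T_J\le\rho^{-2}L^{-16}$, so that $J\asymp\log L$. From now on constants may depend on ε and on the order $k$ of a derivative, moment or decay estimate. An error is *negligible* if it is $O(\rho^{20})$. Each such error below is $O(L^{-K/4})=O(\rho^{100})$ times a few factors of size $O(\rho^{-2})$.

The distance from the band edge is $\delta(\omega)=\pi-|\omega|$. Spectra and frequency densities are taken relative to $d\omega/2\pi$ on $[-\pi,\pi]$. For integer τ we write $\hat S(\tau)=\int Se^{i\omega\tau}d\omega/2\pi$, so a covariance $R$ has spectrum $S$ if $R=\hat S$. Random choices are independent unless stated otherwise.

**Episodes.** For each level $0\le j\le J$ and each side ±, draw a Poisson process of candidates with intensity $\sqrt{d_j}/T_j$. A candidate at time $u$ reserves the interval $|t-u|\le4T_j$. It becomes an *episode* if this interval meets that of no other candidate of equal or higher level. The intervals of the episodes are disjoint. A candidate is rejected with probability $O(\sqrt d)$, so on each side the episodes have intensity $r_j\sim\sqrt{d_j}/T_j$.

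**Frames.** Divide time into frames at the points

$$t_i=iT+U_{i+1}+\dots+U_{i+L},$$

where the $U_i$ are uniform on $[0,T/2]$. The frame lengths lie in $[T/2,3T/2]$. A frame meeting $|t-u|\le3T_j$ for some episode is an *edge frame* of that side. The other frames are *ordinary*.

Each frame draws two frequencies $\omega_1,\omega_2$. An edge frame uses a fixed smooth density supported in $1/K\le\delta\le2/K$ on its side. An ordinary frame uses the density $\mu=(1+O(d))\,\mu_0(\delta/d)$, with a normalizing constant in front. Here $\mu_0$ is a fixed smooth nondecreasing function equal to 0 on $[0,1/8]$, to 0.9 on $[1/4,2]$ and to 1 on $[3,\infty)$. For all $k$,

$$|\hat\mu(\tau)|\lesssim1_{\tau=0}+d(1+d|\tau|)^{-k}.$$

**Carrier.** A frame contains six tones, each followed by a transition of length $M$. Tones 1–3 have frequency $\omega_1$ and tones 4–6 have frequency $\omega_2$. Each tone starts at its own uniform phase. One *long* tone fills the time left by the transitions, and the other five have length zero.

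The long tone is tone 2 with probability $\frac12(1+f(\omega_1)-f(\omega_2))$ and tone 5 otherwise. The bias $f$, with $|f|\le1/2$, is chosen in Section 4.4. Edge frames always use $f=0$.

Fix a smooth nondecreasing β equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. On a transition from frequency $\omega_a$ to $\omega_b$ which starts at time $t_a$, the carrier $V=e^{i\theta}$ obeys

$$\dot\theta(t_a+Mv)=\omega_a+(\omega_b-\omega_a)\beta(v)+\alpha\dot\beta(v)/M,\qquad0\le v\le1.$$

Here $\alpha\in[-\pi,\pi)$ is chosen to reach the phase of the next tone. Given either end phase alone, α is uniform.

**Correlations of the carrier.** Averaging over the tone phases makes $V(t+\tau)^k\overline{V(t)}{}^{\,l}$ vanish for $k\ne l$. For $k=l\ge1$ it also vanishes, unless the two values depend on a common tone phase. That requires $|\tau|\le2T$ and leaves two cases.

- (i) Both instants lie in one long tone or its two adjoining transitions. There $V$ is $e^{i\omega t}$ times a process whose law does not depend on ω. If $f=0$, averaging over ω gives the Fourier coefficient at $k\tau$ of the frame's density, times a factor of modulus at most one. The factor is one if both instants lie in the tone.
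- (ii) The instant $t$ lies in a transition and $|\tau|\le2M$.

Transitions occupy a fraction $6M/T$ of the time and edge frames a fraction $O(\sqrt d)$. Let $R_V$ be the time-averaged covariance of $V$ for $f=0$. Then, for all $k$,

$$|R_V(\tau)-\hat\mu(\tau)|\lesssim\Big(\sqrt d+\frac{M+|\tau|}T\Big)|\hat\mu(\tau)|+\frac{\sqrt d}{(1+|\tau|)^k}+\frac MT1_{|\tau|\le2M}. \tag{7}$$

Summing over τ gives $\sum|R_V|=O(1)$, and for the spectrum it gives, uniformly,

$$S_V=\mu+o(1),\qquad|S_V^{(k)}|\lesssim d^{-k}+M^{k+2}/T. \tag{8}$$

In particular $1-S_V\ge0.05$ where $\delta\le2d$.

**Pulses.** Fix a smooth real ψ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\psi(2^jv)^2=1$ for $v>0$. Let $p_j^\pm$ have Fourier transform $\sqrt{1-S_V}\,\psi(\delta/d_j)$ on $0<\pm\omega<\pi$ and zero elsewhere. By (8), the $k$-th derivative of this transform is $O(d_j^{-k})$ for $k\le2$ and $O((T_j/L)^k)$ for all $k$. The first bound gives, for every $k$,

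$$|(e^{\mp i\pi t}p_j^\pm)^{(k)}|\lesssim d_j^{k+1}(1+d_j|t|)^{-2}.$$

The second shows that a smooth truncation to $|t|\le T_j$ changes the pulse negligibly in $L^1$ and $L^\infty$. Call the truncated pulse $\tilde p_j^\pm$. An episode at $u$ carries the waveform

$$g(t)=(r_jT)^{-1/2}\sum_{l=0}^{T-1}\zeta_l\,\tilde p_j^\pm(t-u-l/d_j),$$

with the $\zeta_l$ uniform on the unit circle. It is supported in $|t-u|\le2T_j$. Since $r_jT\sim d_j^{3/2}$,

$$|(e^{\mp i\pi t}g)^{(k)}|\lesssim d_j^{k+1/4}. \tag{9}$$

The sum $G$ of all these waveforms is stationary. Up to a negligible error, its spectrum is

$$S_G=(1-S_V)\sum_{j=0}^J\psi(\delta/d_j)^2. \tag{10}$$

**Embedding.** The signal is

$$X=\frac{V+G}{1+\bar GV}=G+\sum_{k\ge1}b_kV^k,\qquad b_k=(1-|G|^2)(-\bar G)^{k-1}. \tag{11}$$

It has $|X(t)|=1$ for all $t$. Its law is invariant under phase rotation and under time shifts by $T$.

### 4.3 Band limitation

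**Lemma 4.** *For any bias, $X$ is uniformly within a negligible distance of a signal in $\mathcal B$ with spectrum in $\delta\ge d_J/4$.*

**Proof.** We use the following form of non-stationary phase. Let $a$ be supported in an interval of length $O(T_J)$ and let θ be real. Suppose that $|a^{(k)}|\lesssim\sigma^k$ for $k\ge0$ and $|\theta^{(k+1)}|\lesssim\sigma^k$ for $k\ge1$. Suppose also that $\sigma\lesssim r^2/L$ with $r\le1$. Then at distance $v\ge r$ from the range of $\dot\theta$, the Fourier transform of $ae^{i\theta}$ is $O(L^{-k}(1+v)^{-2})$ for every $k$. Indeed, each integration by parts gains a factor $O(\sigma/(v\min(1,v)))$, and $T_J$ is at most a fixed power of $L$.

For an episode, let χ be a smooth cutoff equal to 1 on $|t-u|\le2.2T_j$ and supported in $|t-u|\le2.5T_j$. Then

$$X=V+\sum_{\text{episodes}}\Big(g-\chi V+\sum_{k\ge1}\chi b_kV^k\Big).$$

Split $V$ by a partition of unity of scale $M$. Its instantaneous frequency stays in $\delta\ge d/10$. Taking $\sigma=1/M$ and $r=d/20$ shows that each piece has a negligible transform outside $\delta\ge d/20$. Each $g$ is negligibly close to a signal with spectrum in $\delta\ge d_J/2$.

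On the lower side write $g=e^{-i\pi t}g_0$. Then

$$\chi b_kV^k=\chi(1-|g_0|^2)(-\bar g_0)^{k-1}e^{i(k\theta+(k-1)\pi t)}.$$

For $k\le K$, the instantaneous frequency $-\pi+k(\dot\theta+\pi)$ is within $O(1/M)$ of $[-\pi+1/K,-\pi+2]$. By (9) we may take $\sigma=d$ and $r=1/(4K)$. The upper side is symmetric. Hence

$$\chi V\text{ and }\chi b_kV^k\ (k\le K)\text{ have negligible transforms outside }\delta\ge1/(2K). \tag{12}$$

The terms with $k>K$ total $O(d^{K/4})$.

Let $h$ be a filter whose response is smooth at scale $d_J$, equals 1 on $\delta\ge d_J/2$ and vanishes outside $\delta\ge d_J/4$. It has $\|h\|_1\lesssim1/d_J$, and it changes each of the pieces above negligibly. Only $O(T_J)$ pieces lie within $T_J$ of a given instant, and the tail of $h$ beyond $T_J$ is negligible. So $|h*X-X|$ has a negligible deterministic bound. Divide $h*X$ by one plus this bound. ∎

### 4.4 Whitening

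**Lemma 5.** *The bias can be chosen so that on every window of $O(T_J)$ consecutive samples, the covariance matrix of $X$ is at squared distance $O(T)$ from the identity.*

**Proof.** *Step 1: the missing spectrum.* For $f=0$, the time-averaged covariance of $X$ is $R_G+R_V+R_E$. By (11), $R_E(\tau)$ is the time average of

$$\sum_{k\ge1}E\Big[\big(b_k(t+\tau)\overline{b_k(t)}-1_{k=1}\big)V(t+\tau)^k\overline{V(t)}{}^{\,k}\Big].$$

A contribution requires $|\tau|\le2T$ and one instant in the support of some $g$. Both instants then lie in edge frames, and χ = 1 at both. Cases (i) and (ii) therefore bound $R_E$ by the last two terms of (7), so $S_E=o(1)$.

Moreover, the $k$-th term of $R_E$ is a sum over levels and sides, with weights $r_j$, of the mean autocorrelation of $\chi b_kV^k$ for one episode. For $k=1$, that of $\chi V$ is subtracted. By (12), $S_E$ is negligible where $\delta\le d$.

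Let $\eta=\sum_{j\ge0}\psi(\delta/d_j)^2$, extended by continuity to the edge. It equals 1 for $\delta\le d$ and 0 for $\delta\ge2d$. Define

$$F_0=(1-S_V)(1-\eta)-S_E.$$

This function is negligible for $\delta\le d$, and $|F_0|\le0.1+o(1)$ everywhere. By (7), $\sum|\hat F_0|=O(1)$, and the part of this sum with $|\tau|>3M$ is negligible. By (10), up to a negligible error,

$$S_G+S_V+S_E+F_0=1-(1-S_V)\sum_{j>J}\psi(\delta/d_j)^2. \tag{13}$$

The last term is bounded and is supported on a set of measure $O(d_J)$. Since $|X|=1$, integrating (13) gives $\hat F_0(0)=O(d_J)$.

*Step 2: the effect of the bias.* The bias changes neither $R_G$ nor $R_E$. Condition on everything except the tone phases. Then $V$ is an orthogonal sum of its conditional means given each single phase, and of one remainder for each transition. The choice of the long tone changes the components of tones 2 and 5 and only translates the others.

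Up to a constant phase, the component of tone 2 or 5 is $e^{i\omega t}W_\ell(t)$, where ℓ is the length of the tone. The window $W_\ell$ equals 1 on the tone. It equals $\sin(\pi\beta)/(\pi\beta)$ on the following transition, and the same expression with $1-\beta$ on the preceding one. Thus it is real and smooth at scale $M$.

Let $\Gamma_\ell$ be the autocorrelation of $W_\ell$. With ℓ now the length of the long tone of a frame, put

$$\Gamma=T^{-1}E\big[1_{\text{ordinary}}\,(\Gamma_\ell-\Gamma_0)\big].$$

The bias adds to the time-averaged covariance exactly

$$\tfrac12\Gamma(\tau)\,E\big[(f(\omega_1)-f(\omega_2))(e^{i\omega_1\tau}-e^{i\omega_2\tau})\big]=\Gamma(\tau)\big[\widehat{f\mu}(\tau)-\widehat{f\mu}(0)\hat\mu(\tau)\big]. \tag{14}$$

The function Γ is real, even and supported in $|\tau|\le2T$. It satisfies $|\Gamma^{(k)}|\lesssim M^{-k}$ for $k\ge0$, and $\Gamma=1+o(1)$ on $|\tau|\le4M$.

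*Step 3: choice of the bias.* Let $\chi_1$ be a smooth even cutoff equal to 1 on $[-3,3]$ and supported in $[-4,4]$. Define $F$ by

$$\hat F(\tau)=\hat F_0(\tau)\,\chi_1(\tau/M)/\Gamma(\tau).$$

Then $F$ is real and $F=F_0+o(1)$ uniformly. Also, $F$ is the convolution of $F_0$ with a kernel of size $O(M(1+M|\omega|)^{-k})$ for every $k$. So $F$ is negligible for $\delta\le d/2$.

Put $f=F/\mu$ for $\delta\ge d/2$ and $f=0$ elsewhere. Then $|f|\le1/2$. Up to a negligible error, (14) equals $\hat F_0+O(d_J)|\hat\mu|$. By (13) and Parseval's identity, the resulting time-averaged covariance satisfies

$$\sum_\tau|R(\tau)-1_{\tau=0}|^2\lesssim d_J.$$

*Step 4: removal of the time average.* Given the frame boundaries, $E[X(t+\tau)\overline{X(t)}]-R_G(\tau)$ is a bounded function of the positions, relative to $t$, of the boundaries within seven frames of $t$.

Sum over the index of the frame containing $t$, and use the stationarity of $(U_i)$. The covariance becomes the mean of a bounded function of $(t_0-t)\bmod T$ and of the lengths of the frames $-7,\dots,7$. These lengths involve at most 30 of the $U_i$, while $t_0$ contains at least $L-30$ others. The sum of those others modulo $T$ has $k$-th Fourier coefficient at most $(2/(\pi|k|))^{L-30}$, so its density is uniform within a factor $1+O(e^{-cL})$.

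Each entry of the covariance matrix is therefore $R(\tau)+O(e^{-cL})$. The squared distance from the identity is $O(T_Jd_J)=O(T)$. ∎

### 4.5 Higher order statistics

Fix this bias, and put $A_j=J\sqrt{TT_j}$ and $A=A_J$. The choice of $J$ gives $\rho A\le1/L$. Regard a window of samples as a real vector, with moment tensors $\mathbf m_k$ and cumulant tensors $\mathbf c_k$. Let $\tilde{\mathbf c}_2=\mathbf c_2-I/2$, and let $\tilde{\mathbf c}_k=\mathbf c_k$ for $k\ne2$.

**Lemma 6.** *On every window of $O(T_J)$ samples, and for every fixed $k\ge1$,*

$$E\exp\big(c\langle X,X'\rangle^2/A^2\big)\le2,\qquad\|\tilde{\mathbf c}_k\|^2\lesssim Ld_JA^k.$$

**Proof.** For $-1\le j\le J$, build $X^{(j)}$ from the candidates of levels at most $j$, with the same bias, pulses and amplitudes. Couple these processes by drawing in advance the variables of every candidate, and those of every frame for each of its three possible types. For $j\ge0$, both $X^{(j)}$ and $X^{(j-1)}$ have range of dependence $O(T_j)$.

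*Inner products.* Take two independent copies of either process on a window of length $O(T_j)$. Condition on arbitrary candidate positions for both.

The two copies depend on $O(T_j/T)$ tone phases, each affecting $O(T)$ samples. The mean of their inner product over these phases is $\langle G,G'\rangle$. A function of independent variables with bounded differences $\Delta_i$ is sub-Gaussian about its mean with scale $(\sum\Delta_i^2)^{1/2}$ [16]. Here that scale is $O(\sqrt{TT_j})$.

Next split the pulses by level:

$$\langle G,G'\rangle=\sum_i\big(\langle G_i,G'_{\ge i}\rangle+\langle G_{>i},G'_i\rangle\big).$$

Given $G'$, the term $\langle G_i,G'_{\ge i}\rangle$ is a sum of $O(T_j/T_i)$ independent symmetric variables, one for each episode. By (9) and the disjointness of the episodes, each is $O(T_i\sqrt{d_i})$. Its scale is thus $O(\sqrt{T_jT_id_i})=O(\sqrt{TT_j})$, and the other terms are treated in the same way. Adding $O(J)$ scales shows that the inner product is sub-Gaussian with scale $O(A_j)$. Taking $j=J$ proves the first claim.

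*Cumulants.* We have $\|\mathbf m_k\|^2=E\langle X,X'\rangle^k$. Hence $\|\mathbf m_k\|\lesssim A_j^{k/2}$ for both processes, even after conditioning on any event determined by the candidate positions.

The two processes agree on the window unless a candidate of level $j$ lies within $O(T_j)$ of it. This event has probability $O(\sqrt{d_j})$, so their moment tensors differ by $O(\sqrt{d_j}A_j^{k/2})$. The same bound holds for their cumulants, which are fixed linear combinations of tensor products of moments.

The cumulants of both processes vanish unless the indices span $O(T_j)$. Cover a window of length $O(T_J)$ by $O(T_J/T_j)$ overlapping windows of length $O(T_j)$. For $k\ge4$ this gives

$$\|\mathbf c_k^{(j)}-\mathbf c_k^{(j-1)}\|^2\lesssim\frac{T_J}{T_j}d_jA_j^k=TT_J\frac{A_j^k}{T_j^2}\le d_JA^k,$$

because $A_j^4/T_j^2$ does not depend on $j$. In the same way,

$$\|\mathbf c_k^{(-1)}\|^2\lesssim(T_J/T_0)A_0^k\le Ld_JA^k.$$

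Summing the norms and using $J^2\le L$ proves the second claim for $k\ge4$. By rotation invariance, the cumulants of orders 1 and 3 and the pseudo-covariance vanish. For $k=2$, Lemma 5 gives $\|\tilde{\mathbf c}_2\|^2\lesssim T\le d_JA^2$. ∎

### 4.6 The information rate

**Theorem 2.** *For band pass signals, (1) holds as ρ → 0 for every ε > 0. In particular, $C=\log(1+\rho)-\rho^{4+o(1)}$.*

**Proof.** The left inequality is Lemma 3. For the right one, let $\Psi(n)$ be the quantity (5) for $n$ consecutive samples of $X$. Define tensors $\mathbf h_k$ by

$$\sum_k\frac{\langle\mathbf h_k,s^{\otimes k}\rangle}{k!}=Ee^{\langle s,X\rangle-\|s\|^2/4}.$$

The right side is also $Ee^{\langle v,\tilde Y\rangle-\|v\|^2/2}$, where $\tilde Y=Y\sqrt{2/(1+\rho)}$ and $s=v\sqrt{2\rho/(1+\rho)}$. It therefore generates the Hermite coefficients of $p/q$, and Parseval's identity gives

$$e^{\Psi(n)}=1+\sum_{k\ge1}\frac1{k!}\Big(\frac{2\rho}{1+\rho}\Big)^k\|\mathbf h_k\|^2. \tag{15}$$

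Let $n=O(T_J)$. The tensor $\mathbf h_k$ is a sum, over partitions of $k$ indices, of products of the tensors $\tilde{\mathbf c}_l$. Since $Ld_J\le1$, Lemma 6 gives $\|\mathbf h_k\|^2\lesssim Ld_JA^k$. So the terms with $k\le K$ total $O(Ld_J)$.

For the other terms, keep the same input and evaluate (15) at the SNR $1/A$. By (5) and Lemma 6 the result is $O(1)$. All terms are nonnegative and $\rho A\le1/L$, so at the SNR ρ the terms with $k>K$ total $O(L^{-K})$. Thus

$$0\le\Psi(n)\lesssim Ld_J\qquad\text{for }n=O(T_J). \tag{16}$$

Let $n_0\asymp T_J$ be a multiple of $T$ exceeding the range of dependence of $X$. The contributions to $2\langle X,X'\rangle$ of successive blocks of length $n_0$ form a stationary 1-dependent sequence. By (5) and Appendix B there are numbers $a,b$ with

$$\Psi(mn_0)=am+b+O(mL^{-K})\qquad\text{for all }m\ge K.$$

Applying (16) at $m=K$ and $m=2K$ gives $a\lesssim Ld_J$. Hence

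$$\limsup_{m\to\infty}\frac{\Psi(mn_0)}{mn_0}\lesssim\frac{Ld_J}{T_J}=\frac{LT}{T_J^2}\lesssim\rho^4L^{46}.$$

By (3), the samples of $X$ achieve the rate $\log(1+\rho)-O(\rho^{4-46\varepsilon})$. By Lemma 1(a), replacing $X$ with the signal of Lemma 4 changes this rate negligibly. Lemma 1(c) completes the proof, since ε is arbitrary. ∎

## 5 Conclusions

At low SNR the cost of the peak limit depends strongly on whether the signal is real or complex. Table 1 collects the results. The sampled model has the correct exponent in the band pass case, although it underestimates the loss by an unbounded factor. In the low pass case it misses the exponent.

**Table 1.** Capacity loss $C_a-C$ and power efficiency γ as ρ → 0.

| Signals | Loss, samples limited | Loss, this work | 1 − γ, this work |
|---|---|---|---|
| Low pass | $O(\rho^4)$ | $\sim\sqrt{\kappa/6}\,\rho^{3/2}$ | $\sim\sqrt{2\kappa\rho/3}$ |
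| Band pass | $O(\rho^4)$ | $\rho^{4+o(1)}$ | $\rho^{3+o(1)}$ |

Future work: We have not determined the exact value of κ, nor the factor between the two sides of (1). The band pass construction is asymptotic, and a simpler modulation which fills the band edges at moderate SNR would be of practical interest.

## Appendix A. Bounds on κ

Let $s$ be as in (6), with a finite integral, and let $t_0$ be a zero of $s$. The function $1-s^2$ is nonnegative and integrable, with spectrum in $[-2\pi,2\pi]$. Poisson summation gives

$$\int(1-s^2)=\sum_{n\in\mathbb Z}\big(1-s(t_0+n)^2\big)\ge1. \tag{17}$$

For the upper bound, consider

$$H(z)=\Big(\frac{\sin\pi z}\pi\Big)^2\Big(\frac2z+\sum_n\frac{\operatorname{sgn}n}{(z-n)^2}\Big).$$

This function is odd and has exponential type $2\pi$. On the real axis, $|H|\le1$ and $|\operatorname{sgn}z-H(z)|\le(\sin\pi z/\pi z)^2$ [17, Lemma 5]. Direct evaluation gives $H(1/2)=8/\pi^2$. For $z>0$, the Euler–Maclaurin formula gives

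$$1-H(z)=\frac{2\sin^2\pi z}{\pi^2}\Big(\sum_{n\ge0}\frac1{(z+n)^2}-\frac1z-\frac1{2z^2}\Big)\le\frac1{3\pi^2z^3}.$$

Applying (17) to $s(t)=H(t/2)$ yields

$$\kappa\le1+2\Big(1-\frac{64}{\pi^4}\Big)+\frac4{3\pi^2}\sum_{k\ge1}(k+\tfrac12)^{-3}<1.75.$$

## Appendix B. Long blocks

Let $(\xi_i)$ be a real stationary 1-dependent sequence which is sub-Gaussian with scale $O(A)$, and let $0<\lambda\le1/(AL)$. Put $\varphi_m(z)=E\exp(z\sum_{i=1}^m\xi_i)$. We show that there are $a,b$ with

$$\log\varphi_m(\lambda)=am+b+O(mL^{-K})\qquad\text{for all }m\ge K.$$

For complex $z$ with $|z|\le c/A$, the variables $e_i=e^{z\xi_i}-1$ have $L^2$ norm at most 1/8. Expand $\prod(1+e_i)$ according to the run of factors $e_i$ ending at $m$. With $\varphi_0=\varphi_{-1}=1$, this gives

$$\varphi_m-\varphi_{m-1}=\sum_{l=1}^mE[e_m\cdots e_{m-l+1}]\,\varphi_{m-l-1}.$$

Cauchy–Schwarz, applied to the even and the odd indices, bounds the expectation by $8^{-l}$. If $|\varphi_{i-1}|\le2|\varphi_i|$ for all $i<m$, then

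$$|\varphi_m/\varphi_{m-1}-1|\le\sum_{l\ge1}4^{-l}=1/3.$$

By induction this holds for all $m$. So $\log\varphi_m$ is analytic on the disc and bounded there by $m$. By Cauchy's estimate, its Taylor polynomial of degree $K$ has error $O(mL^{-K})$ at λ.

The $k$-th Taylor coefficient is a sum of joint cumulants of the $\xi_i$, which vanish unless the indices span at most $k-1$. By stationarity, each coefficient of order at most $K$ is affine in $m$ for $m\ge K$. ∎
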